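# How Many Gaussians Does Model Extraction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model extraction explains a blackbox by growing a greedy decision tree on inputs drawn from a mixture of axis-aligned Gaussians. The extracted tree is known to approach the tree grown with infinite data, but that tree need not approach the blackbox. We ask whether such failures require a coincidence in the parameters of the mixture. The answer depends on the number $K$ of components, and the threshold is exactly the number $d$ of features. If $K\ge d$, then for every measurable blackbox on a bounded box and almost every mixture, the greedy tree converges to the blackbox. If $K<d$, there is a binary blackbox and an open set of mixtures under which greedy trees of every size have error at least $1/2-\epsilon$.

## 1 Introduction

A decision tree can stand in for a complex model only if the two agree on most inputs. Bastani, Kim and Bastani (2017) extract such trees by fitting a mixture of axis-aligned Gaussians to the data, labeling samples with the blackbox, and splitting greedily. They prove that the result converges to the *exact greedy decision tree*, which is grown from the mixture itself. This leaves a second limit unexamined: does the exact tree converge to the blackbox as it grows?

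It need not. On a perfectly balanced exclusive-or, every split has zero gain and the algorithm stops at the root. But perfect balance looks like an accident, and in model extraction the analyst controls the input distribution. One might expect a small random perturbation of the mixture to remove every such accident. The difficulty is that the nodes of the tree move with the parameters. A perturbation unbalances any fixed box, but the tree may then reach a different box that is balanced.

We determine when perturbation works for all blackboxes: **exactly when the mixture has at least as many components as there are features**. The positive result assumes nothing about the blackbox beyond measurability, and leaves the splitting rule unchanged. The negative result constructs a blackbox that uses the algorithm's own comparisons of gains to steer it toward whichever box is balanced.

**Related work.** Convergence of CART (Breiman et al., 1984) is known for additive targets (Scornet et al., 2015; Klusowski and Tian, 2024) and for monotone targets under product distributions (Blanc et al., 2020). It is also known under *sufficient impurity decrease*, which requires every box to have a split removing a fixed fraction of its impurity (Chi et al., 2022; Mazumder and Wang, 2023; Xu et al., 2026). The closest result is that of Elie-Dit-Cosaque and Maume-Deschamps (2022), who treat continuous targets with independent features, assuming that no impure box has zero gain. We borrow the study of limiting nodes from them and from Scornet et al., but need none of these hypotheses. Unlike several of these papers, we obtain no rate.

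Perturbing the inputs is the idea of smoothed analysis. On the Boolean cube, Kalai and Teng (2008) learn decision trees under smoothed product distributions, and Brutzkus et al. (2020) show that ID3 learns juntas there. Blanc et al. (2021) show that greedy trees can nevertheless be very large. Those results concern efficiency on a finite domain, whose subcubes cannot move with the parameters. For one fixed distribution, Biau et al. (2008) keep a greedy rule away from a checkerboard using infinitely many stripes. Our counterexample also uses stripes, and adds feedback so that it tracks a moving balanced box.

Counting parameters against equations follows Sontag (2002) and the finite witness theorem of Amir et al. (2023). Their analyticity or subanalyticity hypotheses fail here, since our equations are only Lipschitz in the box. We instead adapt a maximal-rank argument from analytic geometry (see Wilkie, 1996).

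## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$; any other bounded box is equivalent after rescaling the features. A *blackbox* is a measurable function $f:\mathcal X\to[m]$, which we may take to be Borel. Given a distribution $P$, the error of a tree is $\operatorname{err}(T)=P[T(x)\ne f(x)]$.

We identify labels with unit vectors in $\mathbb R^m$ and write $\bar f_A$ for the $P$-mean of $f$ on $A$. The weighted Gini impurity is then $H(A)=\int_A\|f-\bar f_A\|^2dP$. It bounds the error of the majority label on $A$. A *cut* divides a box $R$ into two boxes $A,B$ at a threshold on one feature. Its *gain* is
$$G=H(R)-H(A)-H(B)=\frac{P(A)P(B)}{P(R)}\,\|\bar f_A-\bar f_B\|^2. \tag{1}$$
A *slab* of $R$ in direction $i$ is a set $Q=R\cap\{x_i\in I\}$, where $I$ is an interval. We write $|Q|$ for its thickness.

## 3 Convergence of Decision Tree Extraction

**Input distribution.** For $q=(a,b)$, let $\varphi_q(t)=\exp(at^2+bt)$. A component has parameters $\eta=(\eta^1,\dots,\eta^d)$, with one *block* $\eta^i\in\mathbb R^2$ per feature, and $\varphi_\eta(x)=\prod_i\varphi_{\eta^i}(x_i)$. The distribution $P$ has density on $\mathcal X$ proportional to
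$$p_\theta=\sum_{j=1}^K w_j\varphi_{\eta_j},\qquad \theta=(w_j,\eta_j)_{j\in[K]},$$
where all $w_j>0$ and all quadratic coefficients are negative. These are the truncated mixtures used in the analysis of Bastani et al. Rescaling the weights does not change $P$, so "almost every $\theta$" is equivalent to almost every choice of mixing probabilities, means and variances.

**Exact greedy decision tree.** Starting from one leaf, each step performs a cut of largest gain among all leaves, with ties broken arbitrarily. Growth stops if that gain is zero. Leaves carry majority labels. Let $T_k^*$ be the tree after $k$ steps, or the final tree if growth stops earlier.

**Estimated greedy decision tree.** The tree $\hat T_{k,n}$ is grown in the same way, with the conditional probabilities at each node $R$ estimated from $n$ fresh samples of $P(\cdot\mid R)$.

**Theoretical guarantees.** Our main theorem says that $d$ components suffice.

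**Theorem 3.1.** *Let $K\ge d$. For every blackbox $f$ and almost every $\theta$, we have $\operatorname{err}(T_k^*)\to0$ as $k\to\infty$, however ties are broken.*

The same proof gives convergence in mean square for bounded real-valued blackboxes. No smaller number of components suffices.

**Theorem 3.2.** *Let $1\le K<d$ and $\epsilon>0$. There are a binary blackbox $f$ and a nonempty open set $U$ of parameters such that $\operatorname{err}(T_k^*)\ge\frac12-\epsilon$ for every $\theta\in U$ and every $k$, however ties are broken.*

The guarantee passes to the sampling algorithm, without assuming that the best cuts are unique.

**Corollary 3.3.** *Let $K\ge d$. For every blackbox, almost every $\theta$, and all $\epsilon,\delta>0$, there is a $k$ such that $\Pr[\operatorname{err}(\hat T_{k,n})\le\epsilon]\ge1-\delta$ for all sufficiently large $n$.*

Proofs are in Appendix A.

## 4 Discussion

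**Choosing the input distribution.** Given a fitted mixture, add components of small total weight until there are $d$. Then, with the blackbox fixed, perturb the parameters by a small amount of noise that has a density. This changes the distribution arbitrarily little and makes extraction converge with probability one. Since $p_\theta$ is positive, the error of $T_k^*$ also tends to zero under every absolutely continuous test distribution on $\mathcal X$.

**The exceptional set.** Hobby and Rice (1965) proved that any finite family of integrable functions on $[0,1]$ is orthogonal to some $\pm1$-valued step function. So for $d\ge2$ and any fixed $\theta$, some blackbox $g_1(x_1)g_2(x_2)$ has zero gain at the root. The null set in Theorem 3.1 must therefore depend on $f$.

**The critical case.** When $K=d\ge2$, impure boxes with zero gain can exist for an open set of parameters; the cyclic construction in Section A.4 gives an example. Sufficient impurity decrease then fails. The tree still converges, because it cannot approach these boxes.

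## 5 Conclusion

Almost every mixture of $K$ axis-aligned Gaussians makes greedy extraction converge for an arbitrary given blackbox if and only if $K\ge d$. Two questions remain. One is to find rates under regularity assumptions. The other is whether fewer components suffice for finite forests or networks, since our counterexample has infinitely many pieces.

## A Proofs of Main Results

### A.1 Proof Overview

A *trap* is a box with nonempty interior on which $f$ is not almost everywhere constant, but every cut has zero gain. The *limit* of a maximal branch of the fully grown tree is the intersection of the closures of its nodes.

Informally, a trap must balance every component, and each component costs two equations. A box in dimension $s$ has only $2s$ endpoints with which to solve them. If all the endpoints are needed, the trap turns out to repel the algorithm. If some are spare, the blackbox can use them to steer.

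**Lemma A.1.** *Let $1\le s\le K$, and let $f:[0,1]^s\to\mathbb R^m$ be bounded and Borel. For almost every $\theta$:*

1. *if $s<K$, there is no trap;*
2. *if $s=K$, no trap is the limit of a branch of an exact greedy tree.*

We also use an *exchange property*. If $(A,B)$ is an optimal cut and $Q\subsetneq A$ is a slab adjacent to the cut, then $\bar f_Q$ is at least as close to $\bar f_A$ as to $\bar f_B$. Otherwise, moving $Q$ to $B$ would lower the squared error even without updating the two means.

### A.2 Proof of Main Theorem

**Reducing to limits of branches.** The gains of successive steps are summable, so every leaf with a cut of positive gain is eventually split. Let $\mathcal F_l$ be generated by the fully grown tree truncated at depth $l$, and let $\mathcal F_\infty$ be generated by all the $\mathcal F_l$. By martingale convergence, the total impurity of $T_k^*$ tends to $\mathbb E\|f-\mathbb E[f\mid\mathcal F_\infty]\|^2$. We show that this is zero.

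By (1), $\mathbb E\|\operatorname{Cov}(f,\mathbb I[x_i\le t]\mid\mathcal F_l)\|^2$ is at most the total gain at depth $l$, which tends to zero. Hence, almost surely,
$$\operatorname{Cov}(f,\mathbb I[x_i\le t]\mid\mathcal F_\infty)=0\qquad(i\in[d],\ t\in\mathbb Q).$$

The branch containing $x$ has limit $R\times\{z\}$, where $R$ is a nondegenerate box in some set $S$ of coordinates and $z=x_{[d]\setminus S}$. Since $p_\theta$ is continuous and positive, the conditional distributions along the branch converge weakly to the distribution on $R\times\{z\}$ with density proportional to $p_\theta(\cdot,z)$. Martingale convergence for a countable dense family of continuous functions identifies this, almost surely, as the conditional distribution given $\mathcal F_\infty$.

Thus, for almost every $x$, either the conditional variance of $f$ is zero, or $S\neq\emptyset$ and $R$ is a trap for $f(\cdot,z)$ under $p_\theta(\cdot,z)$.

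**Excluding traps.** Lemma A.1 excludes $S=[d]$. For a proper subset $S$ and fixed $z$, the function $p_\theta(\cdot,z)$ is a $K$-component mixture, and the map from $\theta$ to its parameters is a submersion. Since $|S|<K$, for almost every $\theta$ this slice has no trap.

The set of pairs $(\theta,z)$ admitting a trap is a projection of a Borel set, so it is Lebesgue measurable. By Fubini's theorem, for almost every $\theta$, almost every slice has no trap. As $P$ has a density and there are finitely many $S$, Theorem 3.1 follows. ∎

### A.3 Proof of Main Lemma

If $s=1$, zero gain at every threshold makes $f$ constant, so assume $s\ge2$. A trap for $f$ is a trap for one of its $m$ coordinates, so in Steps 1–3 we take $f$ to be real-valued. Extend $f$ by zero outside the cube, and identify boxes with their $2s$ endpoints.

A *manifold* is a nonempty real-analytic submanifold. When counting dimensions, we pass to open subsets on which the maps involved have constant rank. Dimensions then add along successive fibers.

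For a bounded function $h\ne0$ with bounded support, define
$$M_i(\eta^{-i})(x_i)=\int h(x)\prod_{l\ne i}\varphi_{\eta^l}(x_l)\,dx_{-i},\qquad L_i(\eta)=\varphi_{\eta^i}M_i(\eta^{-i}). \tag{2}$$
These are analytic maps into $L^2$. None vanishes identically, by injectivity of the Laplace transform. With $c=c(\theta,R)=\bar f_R$ and $h=(f-c)\mathbb I_R$, a trap satisfies
$$\sum_j w_jL_i(\eta_j)=0\qquad(i\in[s]). \tag{3}$$
Let $I_j=\{i:L_i(\eta_j)\ne0\}$, and call component $j$ *balanced* if $I_j=\emptyset$.

**Step 1: Many parameters share the trap.** Apply Lemma B.1, with $\tau=R$, to the ring generated by
$$g_{ijt}(\theta,R)=\int_{R\cap\{x_i\le t\}}(f-c(\theta,R))\,w_j\varphi_{\eta_j}\,dx\qquad(t\in\mathbb Q)$$
and their $\theta$-derivatives. Put $g_{it}=\sum_jg_{ijt}$.

For almost every $\theta$ and every trap $R$, we obtain a connected manifold $\mathcal M\ni\theta$ of codimension at most $2s$. Every function in the ring that vanishes at $(\theta,R)$ vanishes on $\mathcal M\times\{R\}$. In particular, (3) holds on $\mathcal M$. After shrinking $\mathcal M$ around $\theta$, the sets $I_j$ are constant on it. Discarding another null set, we may also assume that $\eta_1^i,\dots,\eta_K^i$ are distinct for each $i$.

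**Step 2: Every component is balanced.** First fix $h$, and let $\mathcal B$ be a manifold of parameters $\eta$ on which all $L_i$ vanish. Forgetting block $i$ maps $\mathcal B$ into the zero set of $M_i$, so this map is nowhere a submersion. Thus, at each point, the space $C_i$ of conormal vectors of $\mathcal B$ that vanish on block $i$ is nonzero. No nonzero covector vanishes on every block, so
$$\operatorname{codim}\mathcal B\ge2. \tag{4}$$

Suppose some component is unbalanced. Let $J_0$ be the set of balanced components, and group the others as $J_i=\{j:\min I_j=i\}$. If some unbalanced $j$ has $I_j\ne[s]$, first order the features so that $1\in I_j$. Let $\gamma\ge1$ count the nonempty groups among $J_1,\dots,J_s$. We claim that every manifold $\mathcal M'\subseteq\mathcal M$ on which $c$ is constant has codimension in the parameter space at least
$$2K+\gamma. \tag{5}$$

By (4), $J_0$ contributes at least $2|J_0|$. Now fix the parameters of $J_0,\dots,J_{i-1}$. Equation (3) makes $\sum_{j\in J_i}w_jL_i(\eta_j)$ constant, so by Lemma B.2 a nonempty $J_i$ contributes at least $2|J_i|$. Equality is impossible in each of two cases.

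- If some unbalanced $j$ has $I_j\ne[s]$, then every nonempty group contains such a component. Its parameters lie in the zero set of some $L_l$, which has empty interior. This contradicts Lemma B.2(b).
- Otherwise, $J_1$ is the only such group, and Lemma B.2 applies to it in every direction. By part (a), equality would allow a common translation of its parameters in every block. Then $\int h(x)e^{b\cdot x}\sum_{j\in J_1}w_j\varphi_{\eta_j}(x)\,dx=0$ for all small $b$, forcing $h=0$.

This proves (5).

If there is a $j\in J_0$, differentiate $\int_R(f-c)\varphi_{\eta_j}=0$ along $\mathcal M$. The derivative of $\log\varphi_{\eta_j}$ is a sum of functions of single features, so it contributes nothing. Hence $c$ is constant on $\mathcal M$, and (5) contradicts $\operatorname{codim}\mathcal M\le2s\le2K$.

If $J_0=\emptyset$, take $\mathcal M'$ to be $\mathcal M$ or a regular piece of a level set of $c$. Its codimension is at most $2s+1$, so $\gamma=1$. Thus, for some $i$, all $K$ terms in (3) are nonzero. Replace the $i$th side of $R$ by a rational subinterval on which they remain nonzero.

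For this fixed subinterval, the equation has only $2s-1$ parameters besides $\theta$: the other endpoints, and $c$, now treated as free. Apply Lemma B.1 to it. Outside a countable union of null sets of $\theta$, the equation holds with nonzero terms on a manifold of codimension at most $2s-1<2K$. This contradicts Lemma B.2.

So every component is balanced and $c$ is constant on $\mathcal M$. Now (4) gives $2K\le2s$, which proves part 1.

**Step 3: If $s=K$, the trap is nondegenerate.** Equality holds in the last count. So an open piece of $\mathcal M$ is open in $\mathbb R^K\times\prod_j\mathcal B_j$, where each $\mathcal B_j$ has codimension two. We find a point of it at which the gradients $\nabla_\theta g_{it}$ have rank $2s$.

Since all components are balanced, $\nabla_\theta c=0$ on $\mathcal M$. A vector $\dot\theta$ annihilated by all these gradients therefore satisfies
$$\sum_jw_j\varphi_{\eta_j^i}\,dM_i(\eta_j^{-i})[\dot\eta_j^{-i}]=0\qquad(i\in[s]). \tag{6}$$

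Fix $j$. The conormal space of $\mathcal B_j$ is a plane, so some $C_i$ is a line $\mathbb R\alpha$. Choose a block $i'$ on which $\alpha\neq0$. Then $C_{i'}=\mathbb R\alpha'$ is a different line.

Forgetting block $i$ locally maps $\mathcal B_j$ onto a hypersurface, with curves as fibers. By Lemma B.4, after shrinking, $dM_i=u\otimes\alpha$ there, with $u\neq0$. Along a fiber only $\eta_j^i$ changes, and the functions $\varphi_qu$ for distinct $q$ are linearly independent. So, except at finitely many points of the fiber, $\varphi_{\eta_j^i}u$ lies outside the finite-dimensional space
$$\sum_{j'\ne j}\varphi_{\eta_{j'}^i}\operatorname{im}dM_i(\eta_{j'}^{-i}).$$
Where that space has constant dimension, this condition is open. Under it, (6) forces $\alpha(\dot\eta_j)=0$.

Repeat the argument for $i'$ and for every $j$, shrinking each time. We obtain $2K=2s$ independent conditions on $\dot\theta$. Hence some $2s\times2s$ minor of the gradients is not identically zero on $\mathcal M$. It belongs to our ring, so it is nonzero at the original $\theta$.

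Lemma B.1(c) now applies. For almost every $\theta$, every trap $R$ avoids any prescribed null set of boxes, and
$$\sup_{i,t}|g_{it}(\theta,R')|\ge c_1|R'-R| \tag{7}$$
for some $c_1>0$ and all $R'$ near $R$.

**Step 4: The algorithm cannot reach the trap.** Return to vector-valued $f$. Consider the conditional mean
$$t\mapsto\mathbb E_\theta[f\mid x_i=t,\ x_{-i}\in R_{-i}].$$
Call $R$ *exceptional* if it has an endpoint equal to $0$ or $1$, or if, for some $\theta$ and $i$, its $i$th side shares an endpoint with a maximal nondegenerate interval on which this mean is almost everywhere constant.

Fix $R_{-i}$. Constancy on a rational interval means that countably many differences of slab means vanish, and these are analytic in $\theta$. By Lemma B.1(a), only countably many collections of constancy intervals occur as $\theta$ varies. So there are countably many possible endpoints. The exceptional set is a projection of a Borel set, and by Fubini's theorem it is null.

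By Step 3, we may assume that no trap is exceptional. Thus, for a trap $R$, each conditional mean equals $\bar f_R$ *slightly beyond both faces*.

Suppose $R$ ends a finite branch. It is not the root, so it arose from a cut of positive gain. A thin slab just across that cut has mean $\bar f_R$, contradicting the exchange property.

Suppose instead that an infinite branch $R_l$ converges to $R$, and let $\rho_l=|R_l-R|>0$. For large $l$, the slab removed from $R_l$ has thickness at most $\rho_l$, and both children have mean $\bar f_R+O(\rho_l)$. The chosen cut therefore has gain $O(\rho_l^3)$. But (1) and (7) give a cut with gain $\Omega(\rho_l^2)$. This contradicts greediness and proves part 2. ∎

### A.4 Proof of the Lower Bound

We use labels $\pm1$ and the unnormalized measure $dP=p_\theta\,dx$, which multiplies all gains by a constant. We build the blackbox on a box slightly larger than the unit cube; rescaling then gives Theorem 3.2.

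The blackbox consists of a parity with thin striped layers attached, which the algorithm peels away. Certain stripes test whether a face of the current node is too far from its balanced position. If it is, the peeling pauses and the algorithm trims that face.

**Step 1: A trap that moves with $\theta$.** We assign a pair of features to each component. We also designate $2K$ *moving faces* of the unit cube, each with a *clock face*.

- If $K=1$, the pair is $\{1,2\}$. The lower faces of these two features move. The clock face of each is the upper face of the other feature.
- If $K\ge2$, component $j$ has the pair $\{j,j+1\}$, taken cyclically in $[K]$. Both faces of features $1,\dots,K$ move. Their clock face is $\{x_d=1\}$. This is where $K<d$ is used.

Call a feature *active* if it lies in a pair. We choose $\theta_0$ as follows. When two components share feature $i$, give them different values of $\varphi_{\eta_j^i}(1)$. By the Hobby–Rice theorem, each active $i$ has a $\pm1$-valued step function $g_i$, extended by constants outside $[0,1]$, such that
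$$\beta_{ji}=\int_{R_i}g_i\varphi_{\eta_j^i}$$
vanishes at $R_i=[0,1]$ whenever $i$ is in the pair of $j$. Choose the remaining blocks so that the other $\beta_{ji}$ are nonzero and the $K$ blocks of each feature are distinct. Let $F=\prod_{i\text{ active}}g_i(x_i)$.

The $2K$ vanishing quantities $\beta_{ji}$ have an invertible Jacobian in the moving faces. So they continue to vanish on a smooth family of boxes $R(\theta)$, with $R(\theta_0)=[0,1]^d$. Let $R(\theta,e)$ be obtained by pushing each moving face $v$ outward by an *excess* $e_v$. Since each component has two vanishing factors:

> **(T1)** The mean of $F$ is $O(|e|)$ on every slab of $R(\theta,e)$, and $O(|e|^2)$ on the whole box.

Each moving face $v$ also has a bounded function $\psi_v$, independent of its clock coordinate $z$, that measures its excess:

> **(T2)** The mean of $\psi_v$ over the cross-section of $R(\theta,e)$, placed at height $z$, is $e_v+o(|e|)$ as $(\theta,e,z)\to(\theta_0,0,1)$.

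For $K=1$, take a multiple of $g_i(x_i)\mathbb I[x_i\le1]$, where $i$ is the direction of $v$. For $K\ge2$, let $j$ have pair $\{i,i'\}$, and choose a smooth $\chi$ with $\int_0^1\chi\varphi_{\eta_{j'}^{i'}}=\mathbb I[j'=j]$ at $\theta_0$. Replace the factor $g_{i'}$ of $F$ by $\chi$. The resulting mean vanishes whenever $e=0$, and its $e$-derivative at the base point is a nonzero multiple of $d\beta_{ji}$. Linear combinations of these $2K$ functions give (T2).

**Step 2: The blackbox.** Let $\lambda\in(0,\frac12)$ be a small constant, fixed in Step 4. For each *round* $r\ge r_0$, set
$$\delta_r=\lambda^r,\qquad\omega_r=\delta_r^{3/2}.$$
Rounds serve the moving faces cyclically. We drop the subscript of the current round and call its face $v$. Terms $o(\cdot)$ refer to $r_0\to\infty$ with $\lambda$ fixed, uniformly over the rounds, parameters and nodes considered. Constants in $O(\cdot)$ may depend on $\lambda$; constants called $C$ do not.

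The *body* is the unit cube with its moving faces pushed outward by $\delta_{r_0}$. On it, set $f=F$. Let $U$ be a neighborhood of $\theta_0$, shrinking to $\theta_0$ as $r_0\to\infty$, on which the faces of $R(\theta)$ move by less than $\delta_{r_0}/2$.

Take boxes $X_{r_0}\supset X_{r_0+1}\supset\cdots$ decreasing to the body, where $X_r\setminus X_{r+1}$ is a slab on the side of the clock face of round $r$. Call this slab *tape $r$*. The domain is $X_{r_0}$.

Tape $r$ consists of *cells* of thickness $\omega$, read from the outside inward. Its *profile* assigns values to cells using the words
$$\mathsf U=(1,0,1),\qquad\mathsf D=(-1,0,-1),\qquad\mathsf S=(1,\tfrac13,\tfrac13,\tfrac13).$$
The tape has a fixed number $N>20+22\lambda^{-2K}$ of *instructions*, numbered $a=0,\dots,N-1$. Each has profile
$$(\mathsf{UD})^{n_r}\ \mathsf{SD}\ (\mathsf{UD})^{n_r}.$$
We add two terms to the profile.

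- *Sensor.* On the last three cells of $\mathsf S$, add $c_0(10\delta-\psi_v)$. The constant $c_0>0$ is small enough to keep all values in $[-1,1]$.
- *Signal.* Let $t$ be the distance from face $v$ of the domain, in units of $\delta$. Let $\sigma$ have period $10$ and equal $1$ on $[0,1)$, $-1$ on $[1,2)$, and $0$ on $[2,10)$. In instruction $a$, add $-\sigma(t-a/2)$ on the zero cells of the first $(\mathsf{UD})^{n_r}$, and $+\sigma(t-a/2)$ on those of the second. Do this only where $t\delta\le1/4$.

Let $\pi_z,\pi_v,\pi_{vz}$ be the integrals of $p_{\theta_0}$ over the unit cube's clock face, its face $v$, and their intersection. Choose $n_r$ so that $\ell=2n_r\omega$ satisfies
$$\ell^2\delta\,\pi_{vz}^2/\pi_v=(0.9+o(1))\,\pi_z\omega. \tag{8}$$
Then $\ell\asymp\delta^{1/4}$, so the tapes have total thickness $o(1)$.

Finally, round the values to $\pm1$. Divide each cell into small boxes, and divide each of these into a $+1$ part and a $-1$ part, preserving its Lebesgue integral. Cells of value $\pm1$ are unchanged. With a fine enough mesh, rounding tape $r$ changes the $P$-integral over any box by at most $\delta_r^5$, for all $\theta\in U$. This defines $f$.

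**Step 3: Computing the gains.** A node is *in round $r$* if it is obtained from $X_r$ by advancing the current clock face within tape $r$ and trimming moving faces, with all excesses in $(0,11\lambda^{-2K}\delta]$. Let $u$ be its clock position, measured in cells, and let $t$ be the position of its face $v$.

Let $V$ be the primitive of the current tape's profile, starting at zero and extended by zero after the tape. Thus $0\le V\le2$. Let $\Sigma$ be a primitive of $\sigma(\cdot-a/2)$ for the current instruction. Let $\rho\ell$ be the net signed thickness of that instruction's signal cells inside the node, so that $0\le\rho\le1$.

Define the *score* of a cut as $\sqrt{G/(\pi_z\omega)}$. We claim that it is within $C\lambda^{3/4}+o(1)$ of the *ideal score*
$$\begin{cases}|V(u')-V(u)|/\sqrt{u'-u}&\text{for a cut at $u'$ in the clock direction,}\\ \rho\sqrt{0.9}\,|\Sigma(t')-\Sigma(t)|/\sqrt{t'-t}&\text{for a cut at $t'$ in the direction of $v$,}\\ 0&\text{otherwise.}\end{cases} \tag{9}$$

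By (1), $\sqrt G=|\Gamma(f)|$, where $\Gamma(g)=\sqrt{P(A)P(B)/P(R)}\,(\bar g_A-\bar g_B)$ is linear in $g$. Say that $g$ has *type* $(\alpha,\beta)$ if $|\int_Qg\,dP|\le\alpha\min(|Q|,\beta)$ for all slabs $Q$ of the node in the direction of the cut. Then $|\Gamma(g)|\le C\alpha\sqrt\beta$. For rounds $r'\ge r$, the parts of $f$ have the following types.

| Part | Direction of cut | Type |
|---|---|---|
| Body | any | $(O(\delta),1)$ |
| All sensors | any | $(O(\delta),1)$ |
| All rounding errors | any | $(C,\delta^5)$ |
| Profile of round $r'$ | its clock direction | $(C,\omega_{r'})$ |
| Profile of round $r'$ | any other | $(C\omega_{r'},1)$ |
| Signal of a whole instruction of round $r'$ | its moving direction | $(O(\ell_{r'}^2),\delta_{r'})$ |
| Signals of round $r'$ | any other | $(O(\delta_{r'}),1)$ |

The first row is (T1). The second uses (T2) in a sensor's clock direction, and the total sensor thickness $O(\omega)$ in the other directions. The last four follow by integration by parts, since profiles and signals have bounded primitives in their own units and $p_\theta$ is smooth. For a whole instruction, the two signal halves have opposite signs and lie within $O(\ell_{r'})$ of each other. This gives the second factor of $\ell_{r'}$.

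Since $\delta=o(\sqrt\omega)$, these parts contribute at most $(C\lambda^{3/4}+o(1))\sqrt\omega$ to $\Gamma$, apart from two terms. Let $A$ be the side of the cut containing the current clock face or face $v$, respectively.

- *The current profile, in the clock direction.* Let $\pi=\pi_z+o(1)$ be the integral of $p_\theta$ over the node's clock face. Then $P(A)=\pi|A|(1+O(|A|))$, $\bar g_B=O(\omega)$, and
$$\textstyle\int_Ag\,dP=\omega\big(\pi(V(u')-V(u))+O(|A|)\big).$$
- *The current signal, in the direction of $v$.* Here $P(A)=(\pi_v+o(1))|A|(1+O(|A|))$, $\bar g_B=O(\ell\delta)$, and
$$\textstyle\int_Ag\,dP=\ell\delta\big((\rho\pi_{vz}+o(1))(\Sigma(t')-\Sigma(t))+O(|A|)\big).$$

Together with (8), these prove the claim. The same decomposition shows that the mean of $f$ over a node in round $r$ is
$$O(\delta^2+\omega+\ell\delta)=o(\delta). \tag{10}$$

**Step 4: Following the inner child.** Say that two clock positions are *near* if they differ by at most $1/100$. Each strict comparison of ideal scores below has an absolute positive margin. Fix $\lambda$ so that $C\lambda^{3/4}$ is less than a quarter of every margin, and then take $r_0$ large. Since $|\Sigma(t')-\Sigma(t)|\le\min(1,t'-t)$, cuts in the direction of $v$ have squared ideal score at most $0.9$.

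*Ordinary words.* Suppose the clock is near the start of a $\mathsf U$ or a $\mathsf D$. Since $0\le V\le2$, the ideal score is uniquely maximized by the clock cut at the end of that word, where its square exceeds $1.3$. So the algorithm cuts near that end.

At the end of a $\mathsf D$, the cut is exact. Indeed, the removed side has mean in $[-0.7,-0.6]$, and the retained side has mean $o(1)$. If the cut fell short, the slab between it and the end would have mean $-1$. If it overshot, that slab would have mean at least $-o(1)$. To see this, note that the next word in this direction is a $\mathsf U$ of some round $r'\le r+2$. Its first cell has value $+1$, and over $y\ge1$ of its tape's cells the mean is that tape's nonnegative primitive divided by $y$, up to $o(1)$. Both possibilities contradict the exchange property.

*The test.* The clock therefore reaches the start of each $\mathsf S$ exactly. Call this position $0$. The ideal score has maximum $1$, attained only at $u'=1$ and $u'=4$, so the cut is near one of them.

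The next five cells carry no signal, and the density varies across them by a factor $1+O(\omega)$. By (T2) and (10), for $\frac12\le u'\le5$ the true score is a common factor times
$$\frac{V(u')+c_0(10\delta-e_v)\min\{(u'-1)_+,3\}+o(\delta)}{\sqrt{u'}}.$$
The maxima of this expression near $1$ and near $4$ are $1+o(\delta)$ and $1+\frac32c_0(10\delta-e_v)+o(\delta)$. Hence the cut is near $4$ if $e_v\le9\delta$, and near $1$ if $e_v\ge11\delta$. Whenever the cut is near $1$, we say that the instruction *pauses*.

*A pause.* Now $\rho=1$. The ideal clock score is uniquely maximized at $u'=4$, with square between $0.33$ and $0.34$. So each cut is either a clock cut near $4$, which ends the pause, or a trim of face $v$ with squared ideal score at least $0.3$.

By (9), a trim has $\frac13\le t'-t\le3$, and $[t,t']$ meets the support of $\sigma(\cdot-a/2)$. This support consists of intervals of length $2$ separated by gaps of length $8$. All trims in one pause therefore meet the same interval, and their total length is at most $8$. The pause began with $e_v>9\delta$, so it ends after finitely many cuts with $e_v>\delta$.

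When the pause ends,
$$t\notin\big[\tfrac a2,\tfrac{a+1}2\big]+10\mathbb Z, \tag{11}$$
since otherwise a trim with squared ideal score at least $0.45$ would be available.

*A whole round.* Suppose all $N$ instructions pause, and let $10b$ be the largest multiple of $10$ not exceeding the initial $t$. By (11) and induction, $t>10b+(a+1)/2$ after instruction $a$. The face thus moves by at least $(N/2-10)\delta$, more than its initial excess. This is impossible, since the excess stays positive.

So some instruction does not pause, and the round ends with $0<e_v<11\delta$. The clock is then exactly at the end of the tape. Each face starts with excess below $2\delta_{r_0}$ and is served every $2K$ rounds, so the node is now in round $r+1$.

**Step 5: Bounding the error.** The root is in round $r_0$. By induction, the tree has an infinite branch all of whose nodes contain $R(\theta)$. Every $T_k^*$ is therefore constant on $R(\theta)$, where $f=F$ has mean zero. This box has probability $1-o(1)$, so $\operatorname{err}(T_k^*)\ge\frac12-o(1)$. ∎

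### A.5 Proof of the Corollary

Encode a growth sequence by the leaf index, feature and threshold of each step, allowing empty children to represent stopping. These sequences form a compact product space. The impurity after $k$ steps, the chosen gain and the best available gain are continuous on it.

Fix $\theta$ as in Theorem 3.1. There are $k$ and $\alpha>0$ such that any $k$ steps, each within $\alpha$ of the best gain, leave impurity at most $\epsilon/2$. Otherwise, take counterexamples with $k\to\infty$ and $\alpha=1/k$. A subsequential limit is exactly greedy and has impurity at least $\epsilon/2$ forever, contradicting Section A.2.

At any node $R$, the probabilities $P[f=y,\ x_i\le t\mid R]$ are estimated uniformly in $t$ at a distribution-free rate, by the Glivenko–Cantelli theorem. The gain is $P(R)$ times a fixed uniformly continuous function of these probabilities. So, as $n\to\infty$, with probability tending to one all $k$ steps are within $\alpha$ of optimal and the estimated labels add at most $\epsilon/2$ to the error. ∎

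## B Proof of Technical Lemmas

### B.1 Zeros at Generic Parameters

**Lemma B.1.** *Let $\mathcal A$ be a countable unital ring of functions $g(\theta,\tau)$ on a product of open sets, with $\tau\in\mathbb R^\nu$. Suppose its members are analytic in $\theta$ and jointly locally Lipschitz, and that it is closed under $\theta$-differentiation. Let $\mathcal I(\theta,\tau)$ be the set of members vanishing at $(\theta,\tau)$, and let $r(\theta,\tau)$ be the rank of their $\theta$-gradients there.*

*(a) All $g(\cdot,\tau)$ with $g\in\mathcal I(\theta,\tau)$ vanish on a connected manifold through $\theta$ of codimension $r(\theta,\tau)$. For fixed $\tau$, the set $\mathcal I(\theta,\tau)$ takes countably many values.*

*(b) For almost every $\theta$, we have $r(\theta,\tau)\le\nu$ for all $\tau$.*

*(c) Fix a null set $\mathcal E\subset\mathbb R^\nu$. For almost every $\theta$, whenever $g=(g_1,\dots,g_\nu)\in\mathcal I(\theta,\tau)^\nu$ has independent $\theta$-gradients, we have $\tau\notin\mathcal E$ and $\liminf_{\tau'\to\tau}|g(\theta,\tau')|/|\tau'-\tau|>0$.*

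*Proof.* Choose $g_1,\dots,g_r\in\mathcal I=\mathcal I(\theta,\tau)$ with independent gradients. Let $\mathcal M$ be the component through $\theta$ of their regular zero set at this $\tau$. Cramer's rule gives vector fields with coefficients in $\mathcal A$ that annihilate the $g_l$ and span the tangent spaces of $\mathcal M$ near $\theta$.

By maximality of $r$, each such field maps $\mathcal I$ into itself. So every member of $\mathcal I$ vanishes to infinite order along $\mathcal M$ at $\theta$, and hence on all of $\mathcal M$. Thus $\mathcal M$ determines $\mathcal I$. There are countably many tuples, each giving countably many components. This proves (a).

By the implicit function theorem, all regular zeros of $r$-tuples are covered by countably many Lipschitz graphs $\theta'=\Phi(\theta'',\tau)$, where $\theta=(\theta',\theta'')$ and $\theta'\in\mathbb R^r$. Near each graph, $|g|$ is comparable to $|\theta'-\Phi|$. Fix $\theta''$.

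If $r>\nu$, the image of $\Phi(\theta'',\cdot)$ is null. If $r=\nu$, consider the set of $\tau$ that lie in $\mathcal E$ or at which this map has no invertible derivative. Its image is null by Rademacher's theorem and the area formula, and all other $\tau$ satisfy (c). Taking $\mathcal E$ Borel makes the bad sets of $\theta$ continuous images of Borel sets, hence measurable. Fubini's theorem gives (b) and (c). ∎

### B.2 The Cost of Cancellation Between Components

Fix $s\ge2$, $h$ and $i$ as in (2). Write $M=M_i$ and $\eta=(q,\xi)$, where $q=\eta^i$ and $\xi=\eta^{-i}\in\mathbb R^D$, with $D=2s-2$. No sign condition on the blocks is needed here. For every block $(a,b)$ of $\xi$, differentiation under the integral gives the heat equation
$$\partial_aM=\partial_b^2M. \tag{12}$$

**Lemma B.2.** *Let $\mathcal N$ be a manifold of tuples $(w_j,q_j,\xi_j)_{j\le n}$, with $n\ge1$. Suppose that on $\mathcal N$ the $q_j$ are distinct, the functions $u_j=w_j\varphi_{q_j}M(\xi_j)$ are nonzero, and $\sum_ju_j$ equals a fixed function $u_0$. Then $\operatorname{codim}\mathcal N\ge2n$. If equality holds, then:*

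*(a) common translations of all the $q_j$ are everywhere tangent to $\mathcal N$;*

*(b) for each $j$, the image of $\mathcal N$ under $(q_j,\xi_j)$ has nonempty interior.*

*Proof.* **Step 1: Nonproportional terms.** Fix nonzero functions $v_1,\dots,v_k$ on a bounded interval. Consider the tuples $(W_l,q_l)$ for which $\sum_lW_l\varphi_{q_l}v_l=u_0$, with nonzero, pairwise nonproportional terms. We claim that they lie in a finite union of affine spaces of dimension at most $k$, and at most $k-1$ if $u_0\ne0$.

The functions $\varphi_q$ are linearly independent, so their span is the group algebra $\Lambda=\mathbb R[\mathbb R^2]$. This is an integral domain. It acts without torsion on $L^2$ of the interval, since a nonzero analytic function vanishes only on a null set. The finitely generated module spanned by $u_0,v_1,\dots,v_k$ therefore embeds in a free $\Lambda$-module. We may thus view its elements as finitely supported vector-valued functions on $\mathbb R^2$, on which multiplication by $\varphi_q$ acts as translation by $q$.

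Form a graph on $u_0$ and the $k$ terms, joining two when their supports meet. There are finitely many graphs, and within each connected component the differences $q_l-q_{l'}$ have finitely many possible values.

If $u_0\ne0$, then in its component the $q_l$ have finitely many possible values, and the weights satisfy a nontrivial linear equation. Every component not containing $u_0$ sums to zero. It therefore has at least two terms, and they span a space of dimension at least two. Its common translation contributes two dimensions, while its weights lose at least two. This proves the claim.

**Step 2: Counting dimensions.** Shrink $\mathcal N$ so that the proportionality classes of the $u_j$ are constant, and choose a representative $l$ of each. The sum of its class is $W_l\varphi_{q_l}M(\xi_l)$, with $W_l$ analytic. Shrink again so that each $W_l$ is either nowhere zero or identically zero. In the latter case, call the class *null*.

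Reveal the following data in order. Each contributes the stated dimension once the earlier data are fixed.

1. The $\xi_l$ of the representatives: at most $D$ each.
2. The $(W_l,q_l)$ of the non-null classes: by Step 1, at most the number of these classes in total, and fewer if $u_0\ne0$.
3. The $q_l$ of the null classes: at most $2$ each.
4. The $(q_j,\xi_j)$ of the non-representatives: at most $D-1$ each, by Lemma B.3.
5. The weights of the non-representatives: at most $1$ each.

These data determine the point. A non-null class of size $k$ contributes at most $kD+1$. A null class has $k\ge2$ and contributes at most $kD+2$. Hence $\dim\mathcal N\le n(D+1)$, in a space of dimension $n(D+3)$.

Equality forces $u_0=0$. A common translation then preserves the hypotheses. If it were not tangent to $\mathcal N$, it would sweep out a manifold of larger dimension. This proves (a). Equality also forces each representative's $\xi_l$ to have full rank. Any $j$ can be chosen as a representative, so with (a) this proves (b). ∎

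### B.3 Consequences of the Heat Equation

**Lemma B.3.** *Let $u=\varphi_{q_0}M(\xi_0)\ne0$. A manifold of pairs $(q,\xi)$, on which $q\ne q_0$ and $\varphi_qM(\xi)$ is a nonzero multiple of $u$, has dimension at most $D-1$.*

*Proof.* On such a manifold, $\xi$ determines $q$. If the dimension were at least $D$, then on some connected open set of $\xi$ we would have
$$M(\xi)(t)=A(\xi)\,e^{\gamma(\xi)t^2+\beta(\xi)t}\,u(t),$$
with $A\neq0$ and $q=-(\gamma,\beta)$ analytic. Substitute this into (12) and divide by $e^{\gamma t^2+\beta t}u(t)$, which is nonzero on a set of positive measure. We obtain a polynomial identity in $t$.

The coefficient of $t^4$ gives $\gamma_b=0$. That of $t^2$ then gives $\gamma_a=\beta_b^2$, and so $\beta_{bb}=0$. That of $t$ gives $A\beta_a=2A_b\beta_b$.

Suppose $\beta_b\ne0$ somewhere, and vary only $b$. Then $A_b/A=\beta_a/(2\beta_b)$ is affine in $b$. So, for a suitable $t$, the function $b\mapsto M(\xi)(t)$ is a nonzero multiple of $e^{Q(b)}$, where $Q$ is a real polynomial of degree at most two. This identity extends to complex $b$.

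But this function is the Laplace transform of a bounded, compactly supported function. It has exponential type, so $Q$ is affine. Its modulus is then constant on the imaginary axis, contradicting the Riemann–Lebesgue lemma.

Thus $\beta_b=0$, and hence $\beta_a=\gamma_a=0$, for every block. So $q$ is constant. By analytic continuation, $M(\xi)\in\mathbb R\,\varphi_{-q}u$ for all $\xi$. Taking $\xi=\xi_0$ gives $q=q_0$, a contradiction. ∎

**Lemma B.4.** *The maps $M$ and $dM$ cannot both vanish on a hypersurface.*

*Proof.* Suppose they vanish on $\{\zeta=0\}$, where $d\zeta\ne0$. Choose $u$ so that $\Psi=\langle M,u\rangle$ is not identically zero. Near a suitable point of the hypersurface, $\Psi=\zeta^k\Psi_1$ with $k\ge2$ and $\Psi_1\ne0$.

Comparing the terms of order $\zeta^{k-2}$ in (12) gives $\partial_b\zeta=0$ on the hypersurface, for every block. So the hypersurface contains an open set of linear coefficients, with the quadratic coefficients fixed. On that set, $\Psi$ is a vanishing Laplace transform. By injectivity, $\int h(x)u(x_i)\,dx_i=0$ almost everywhere, and so $\Psi\equiv0$. This is a contradiction. ∎
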